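# Exact Sparse Projections of Gaussian Priors: Polynomial-Time Algorithms and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Koyejo, Khanna, Ghosh and Poldrack construct a sparse prior by restricting a base density to the $k$-sparse vectors. They regard this prior as intractable in general and approximate it using a single support. We determine two sharp boundaries of tractability for centered Gaussian bases. First, the exact prior can be sampled and normalized in polynomial time for every walk-summable base with polynomially bounded condition number, and for every connected graph Laplacian. This holds for every $k$ and for arbitrary coordinate weights, and it covers the base that those authors use for neuroimaging. The proof gives $O(d\log d)$ Gibbs mixing for a walk-summable field of bounded variance inflation under any coordinatewise scale-mixture shrinkage. Arbitrarily close to the walk-summable class, the problem becomes NP-hard. Second, among all bases with condition number at most $\kappa$, the exact prior is tractable if and only if $\kappa\le 49+20\sqrt6\approx 97.99$, unless NP = RP.

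## 1 Introduction

Prior knowledge about a high dimensional signal often has two parts: few coordinates are active, and related coordinates take similar values. Koyejo et al. [1] combine the two by information projection. A base density encodes the dependence, and the prior is its restriction to the sparse vectors. For brain images, their base is a Gaussian whose precision matrix is the normalized Laplacian of the voxel graph.

The obstacle is computation. For a precision matrix $\Lambda$, the restriction is a mixture over $\binom dk$ supports $S$, with weights proportional to $\det(\Lambda_S)^{-1/2}$. Both [1] and its sequel [2] therefore keep one component. This discards all uncertainty about the support, and already for $\Lambda=I$ it costs $\log\binom dk$ in relative entropy. We ask when the prior itself can be computed.

We prove the following for walk-summable bases, a class that contains all attractive, diagonally dominant and tree-structured Gaussians:

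- The Gibbs sampler on local scales mixes rapidly, with a bound that does not depend on the shrinkage factors. Spike and slab, horseshoe and Laplace factors are all covered (Section 2).
- The exact $k$-sparse prior can be sampled and normalized in time polynomial in the dimension and the condition number. This extends to the singular Laplacian of every connected graph (Section 2.1).

We then locate the limits of tractability:

- With no structural assumption, the exact prior is tractable up to and including condition number $\kappa_*=49+20\sqrt6$ (Section 3).
- Just beyond either condition, it is NP-hard to approximate the normalizer even within a factor $\exp(d^{1-\eta})$ (Section 4).

Distributions proportional to $\det(\Lambda_S)^p$ are known to be tractable for $0\le p\le1$ [3] and hard for large $p$ [4]. Negative exponents make the coordinates attract one another, and the log-concavity used in [3] is lost. Ishibashi et al. [5] propose MCMC samplers for models with inverse determinants. For lattice Laplacians, the inactive coordinates are the pinned sites of the $\delta$-pinned free field, which are positively associated [6]. The earlier general guarantees that we know require weak dependence, either through a Dobrushin condition [7] or through small supports and nearly orthogonal random designs [8].

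Attraction alone does not explain our algorithms. The ferromagnetic Ising model is tractable in a uniform field [9], but it is #BIS-hard with mixed fields [10] and NP-hard at fixed cardinality [11]. The walk-summable Gaussian model tolerates both at once.

Our algorithms apply to the prior, and to posteriors from coordinatewise evidence about the support. They do not apply to worst-case regression posteriors, which are NP-hard even for nearly independent coordinates (Proposition 11). The supplement contains all proofs.

### 1.1 Preliminaries

Let $\Lambda$ be a symmetric $d\times d$ matrix whose diagonal part $D$ is positive. Its principal submatrix on $S\subseteq[d]$ is $\Lambda_S$, with $\det\Lambda_\emptyset=1$. If $\Lambda\succ0$, its condition number is $\kappa(\Lambda)$.

The matrix of *partial correlations* is $R=I-D^{-1/2}\Lambda D^{-1/2}$. Let $|R|$ be its entrywise absolute value, and let $\rho(\Lambda)$ be the spectral radius of $|R|$. The matrix $\Lambda$ is *walk-summable* if $\rho(\Lambda)<1$ [12]. A positive semidefinite $\Lambda$ has $\rho(\Lambda)\le1$ if its off-diagonal entries are nonpositive, if it is diagonally dominant, or if its graph is a forest.

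**Assumption 1.** *We have $1\le k\le d-1$, and we are given a number $K\geq1$ such that $\Lambda_S\succeq D_S/K$ whenever $|S|=k$.*

If $\Lambda\succ0$, one may take $K=\kappa(\Lambda)$. For positive weights $w_1,\dots,w_d$, write $w^S=\prod_{i\in S}w_i$ and define
$$
\pi_k(S)=\frac{w^S\det(\Lambda_S)^{-1/2}}{Z_k}\quad(|S|=k),\qquad Z_k=\sum_{|S|=k}w^S\det(\Lambda_S)^{-1/2}.
$$
Draw $S\sim\pi_k$, draw $x_S\sim\mathcal N(0,\Lambda_S^{-1})$, and set the other coordinates to zero. For $w=\mathbf 1$, the law of $x$ is the restriction of $e^{-x^\top\Lambda x/2}$ to the $k$-sparse vectors, with Lebesgue measure on each coordinate subspace. This is the exact prior of [1].

General weights give posteriors. Suppose that $y_1,\dots,y_d$ are independent given $x$, and that the law of $y_i$ depends only on whether $i\in S$. Then the posterior of $S$ is $\pi_k$, with $w_i$ the likelihood ratio of $y_i$.

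**Definition 2.** *A randomized algorithm* solves *a rational instance $(\Lambda,k,w)$ to accuracy $\varepsilon\in(0,1)$ if it returns (i) a support whose law is within $\varepsilon$ of $\pi_k$ in total variation, and (ii) a number that lies in $[e^{-\varepsilon}Z_k,e^{\varepsilon}Z_k]$ with probability at least $3/4$. A class of instances is* tractable *if this takes time polynomial in the input length and $1/\varepsilon$.*

For $\Lambda\succ0$ we also use the distribution $\mu_w(S)\propto w^S\det(\Lambda_S)^{-1/2}$ on all subsets of $[d]$. Write $S^i=S\triangle\{i\}$ and call $\{S,S^i\}$ an *edge*. For $\mu=\mu_w$, define
$$
\mathcal E_\mu(f)=\sum_{\text{edges }\{S,S'\}}\frac{\mu(S)\mu(S')}{\mu(S)+\mu(S')}\,\big(f(S)-f(S')\big)^2 .
$$
Let $\gamma(\Lambda)$ be the largest $\gamma$ such that $\gamma\operatorname{Var}_{\mu_w}f\le\mathcal E_{\mu_w}(f)$ for all $f$ and all $w$. The *Gibbs sampler* redraws a uniformly chosen coordinate from its conditional law. Its Dirichlet form is $\mathcal E_\mu/d$, so its spectral gap is at least $\gamma(\Lambda)/d$.

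## 2 Priors with walk-summable bases

We begin with a family of priors that is broader than sparse restriction. Rescale the coordinates so that $\Lambda=I-R$, and assume $\rho(\Lambda)<1$. Let $m_1,\dots,m_d$ be any nonzero finite measures on $[0,1]$, and consider the prior
$$
P(dx)\ \propto\ e^{x^\top Rx/2}\prod_{i=1}^d\int\mathcal N(dx_i;0,s_i)\,m_i(ds_i),\tag{1}
$$
where $\mathcal N(0,0)=\delta_0$.

We have $e^{-x^2/2}\mathcal N(dx;0,\tau)=(1+\tau)^{-1/2}\mathcal N(dx;0,\frac{\tau}{1+\tau})$. Hence (1) includes the base density multiplied by any centered Gaussian scale mixture in each coordinate. Given the local scales $s$, the vector $x$ is Gaussian. So it is enough to sample the scales, whose law is
$$
\nu(ds)\ \propto\ \det\big(I-\operatorname{diag}(s)R\big)^{-1/2}\prod_i m_i(ds_i).
$$
Define the *variance inflation*
$$
V=\max_i\big[(I-|R|)^{-1}\big]_{ii}\ \le\ \frac1{1-\rho(\Lambda)} .
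$$

**Theorem 3.** *Let $\rho(\Lambda)<1$, and let $Y_n$ be the Gibbs sampler for $\nu$ started at $(1,\dots,1)$. For every choice of $m_1,\dots,m_d$,*
$$
\|\operatorname{Law}(Y_n)-\nu\|_{\rm TV}\le d\Big(1-\frac1{d\sqrt V}\Big)^n .
$$

Thus $d\sqrt V\log(d/\varepsilon)$ updates suffice. Consider the Laplacian of any finite region of $\mathbb Z^3$ with zero boundary values. There $V$ is at most the expected number of visits of simple random walk to its starting point, which is below $1.52$. So $1.24\,d\log(d/\varepsilon)$ updates suffice, although the condition number is unbounded.

The proof expands a conditional precision over walks, and charges each walk to the coordinate whose shrinkage first stops it. The total charge is below one at every configuration. However, the charges depend on the configuration, and their coordinatewise maxima can have a large sum, so Dobrushin's criterion does not apply. We instead evaluate the charges along a stationary trajectory and multiply them backward in time.

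The choice $m_i=\delta_0+w_i\delta_1$ gives $\nu=\mu_w$.

**Corollary 4.** *If $\rho(\Lambda)<1$, then $\gamma(\Lambda)\ge V^{-1/2}\ge\sqrt{1-\rho(\Lambda)}$.*

We do not use the submodularity asserted in [1, Theorem 8], which fails in this setting. Up to an affine function of $|S|$, the objective there is $J(S)=-\frac12\log\det\Lambda_S$. Two coordinates with partial correlation $r\ne0$ give $J(\{1,2\})+J(\emptyset)-J(\{1\})-J(\{2\})=-\frac12\log(1-r^2)>0$.

### 2.1 Exact sparsity

A standard way to impose $|S|=k$ is to tune a common multiplier of the weights and then reject samples of the wrong size, as in [11]. We observe that a spectral gap alone guarantees that this works, with no local limit theorem.

**Theorem 5.** *Let $\Lambda\succ0$, and let $\gamma\le\min\{1,\gamma(\Lambda)\}$ be a given positive number. Then $(\Lambda,k,w)$ can be solved in time polynomial in the input length, $1/\gamma$ and $1/\varepsilon$.*

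Our main result follows. It includes the boundary $\rho=1$, where the base may be singular.

**Theorem 6.** *Under Assumption 1, every instance with $\rho(\Lambda)\le1$ can be solved in time polynomial in the input length, $K$ and $1/\varepsilon$.*

**Corollary 7.** *The instances in which $\Lambda$ is the Laplacian or normalized Laplacian of a connected graph, with arbitrary $1\le k<d$ and arbitrary $w$, form a tractable class.*

## 3 Priors with well-conditioned bases

We now allow arbitrary signs, with no bound on $\rho(\Lambda)$. The walk expansion need not converge absolutely, and we use a second-order argument in its place.

**Theorem 8.** *Let $\Lambda\succ0$, $\kappa=\kappa(\Lambda)$ and $c=\frac12(\kappa^{1/2}+\kappa^{-1/2})$. Then*
$$
\gamma(\Lambda)\ge\frac{5-c}{4}.
$$

The bound vanishes at $\kappa^{1/2}=5+2\sqrt6$, that is, at $\kappa=\kappa_*$. A perturbation covers this endpoint.

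**Corollary 9.** *The instances with $\kappa(\Lambda)\le49+20\sqrt6$, with arbitrary $k$ and $w$, form a tractable class.*

## 4 Hardness

Both Theorem 6 and Corollary 9 stop at the right place.

**Theorem 10.** *Fix $\eta>0$ and $\kappa_0>49+20\sqrt6$. Take $w=\mathbf 1$ and $k=d/2$, and consider either of the following classes of positive definite matrices:*

*(a) those with $\kappa(\Lambda)\le\kappa_0$;*

*(b) those with $\rho(\Lambda)\le1+1/d$ and $\kappa(\Lambda)\le d^9$.*

*Unless NP = RP, no randomized polynomial-time algorithm approximates $Z_k$ within a factor $\exp(d^{1-\eta})$ on the class, and none samples $\pi_k$ within total variation $1/2$.*

The reduction uses a randomly rotated matrix with two eigenvalues. As a function of the fraction of active coordinates, its free energy has second derivative $c-5$ at one half. Above $\kappa_*$ it therefore has a sparse phase and a dense phase, and weakly coupled copies encode minimum bisection.

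A routine reduction shows that the centering assumption cannot simply be dropped.

**Proposition 11.** *Unless NP = RP, no polynomial-time algorithm samples, within total variation $1/2$, the support of the $k$-sparse restriction of $\exp(-\frac12x^\top\Lambda x+b^\top x)$ for arbitrary $b$. This holds even if $\Lambda$ has unit diagonal, nonpositive off-diagonal entries and $\rho(\Lambda)\le d^{-3}$.*

## 5 Conclusion

The sparse prior of [1] can be computed without a variational approximation for the graph models that motivated it. For centered Gaussian bases, the computational boundaries are $\rho=1$ and $\kappa=49+20\sqrt6$. Two questions remain open. One is whether the dependence on $K$ in Theorem 6 can be reduced to a power of $\log K$. The other is whether regression posteriors under these priors are tractable for data drawn from the model.

## References

[1] O. Koyejo, R. Khanna, J. Ghosh, R. Poldrack. On prior distributions and approximate inference for structured variables. *NIPS*, 2014.

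[2] R. Khanna, J. Ghosh, R. Poldrack, O. Koyejo. Information projection and approximate inference for structured sparse variables. arXiv:1607.03204.

[3] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II. *STOC*, 2019.

[4] N. Ohsaka. Some inapproximability results of MAP inference and exponentiated determinantal point processes. arXiv:2109.00727.

[5] H. Ishibashi, T. Kawashima, H. Hino. Generalized determinantal point processes for attraction and repulsion with distinct interaction kernels. arXiv:2610.12894.

[6] E. Bolthausen, Y. Velenik. Critical behavior of the massless free field at the depinning transition. *Comm. Math. Phys.*, 2001.

[7] P. Rebeschini, A. Karbasi. Fast mixing for discrete point processes. *COLT*, 2015.

[8] S. Kumar, P. Sarkar, K. Tian, Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

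[9] M. Jerrum, A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, 1993.

[10] L. A. Goldberg, M. Jerrum. The complexity of ferromagnetic Ising with local fields. *Combin. Probab. Comput.*, 2007.

[11] C. Carlson, E. Davies, A. Kolla, W. Perkins. Computational thresholds for the fixed-magnetization Ising model. *STOC*, 2022.

[12] D. Malioutov, J. Johnson, A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 2006.

[13] T. Hayes, E. Vigoda. Coupling with the stationary distribution and improved sampling for colorings and independent sets. *Ann. Appl. Probab.*, 2006.

[14] M. Dyer, L. A. Goldberg, M. Jerrum. Matrix norms and rapid mixing for spin systems. *Ann. Appl. Probab.*, 2009.

[15] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.

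[16] A.-S. Boudou, P. Caputo, P. Dai Pra, G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 2006.

[17] S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.

[18] M. Tsatsomeros. Principal pivot transforms: properties and applications. *Linear Algebra Appl.*, 2000.

[19] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[20] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

[21] J. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.

[22] T. Bui, S. Chaudhuri, F. T. Leighton, M. Sipser. Graph bisection algorithms with good average case behavior. *Combinatorica*, 1987.

# Supplement

## Priors with walk-summable bases

Walk expansions of this kind come from [12]. Coupling with a stationary chain appears in [13], and products of update matrices with fixed coefficients appear in [14].

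Fix $i$. Let $r$ be column $i$ of $R$ without its $i$th entry, let $R'$ be $R$ without row and column $i$, and let $\Sigma=\operatorname{diag}(s_j:j\ne i)$. Put
$$
W_i(s)=r^\top\Sigma^{1/2}\big(I-\Sigma^{1/2}R'\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}r\ \ge0 .
$$
By the Schur complement formula, $\det(I-\operatorname{diag}(s)R)$ equals $1-s_iW_i(s)$ times a factor free of $s_i$. So the conditional density of $s_i$ with respect to $m_i$ is
$$
g_W(t)\propto(1-tW)^{-1/2},\qquad W=W_i(s).
$$
For positive $s$ we have $W_i=r^\top(\Sigma^{-1}-R')^{-1}r$ with $\Sigma^{-1}-R'\succ0$. By continuity, $W_i$ is nondecreasing in each coordinate on all of $[0,1]^d$.

An *excursion* is a sequence $\omega=(j_1,\dots,j_\ell)$ in $[d]\setminus\{i\}$ with $\ell\ge1$. Set $\phi(\omega)=R_{ij_1}R_{j_1j_2}\cdots R_{j_\ell i}$ and $s^\omega=s_{j_1}\cdots s_{j_\ell}$. The Neumann series converges absolutely because $\rho(\Lambda)<1$, and gives
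$$
W_i(s)=\sum_\omega\phi(\omega)s^\omega,\qquad\sum_\omega|\phi(\omega)|=1-\frac1{[(I-|R|)^{-1}]_{ii}}\le1-\frac1V.\tag{2}
$$
The second identity is the Schur complement formula for $I-|R|$.

**Lemma A.** *There are numbers $a_j(i,s)\ge0$ for $j\ne i$, continuous in $s$ and independent of $s_i$, such that $\sum_{j\neq i}a_j(i,s)\le1-V^{-1/2}$ and, for every $s'\in[0,1]^d$ with $s'\ge s$,*
$$
1-\sqrt{\frac{1-W_i(s')}{1-W_i(s)}}\ \le\sum_{j\ne i:\ s'_j\ne s_j}a_j(i,s).
$$

*Proof.* Write $W=W_i(s)$, $W'=W_i(s')$ and $U=\{j\ne i:s_j'\ne s_j\}$. Define
$$
q_j(\omega)=\sum_{t:\ j_t=j}s_{j_1}\cdots s_{j_{t-1}}(1-s_j),\qquad b_j=\frac1{1-W}\sum_\omega|\phi(\omega)|\,q_j(\omega).
$$
Telescoping gives $\sum_jq_j(\omega)=1-s^\omega$. Since $\sum_\omega|\phi(\omega)|s^\omega\ge W\ge0$, (2) yields
$$
\sum_jb_j\le\frac{1-1/V-W}{1-W}\le1-\frac1V .
$$
A second telescoping gives
$$
0\le (s')^\omega-s^\omega=\sum_t s_{j_1}\cdots s_{j_{t-1}}(s'_{j_t}-s_{j_t})\,s'_{j_{t+1}}\cdots s'_{j_\ell}\le\sum_{j\in U}q_j(\omega).
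$$
Hence $(1-W')/(1-W)\ge1-y$, where $y=\sum_{j\in U}b_j\le1-1/V$. Finally,
$$
1-\sqrt{1-y}=\frac{y}{1+\sqrt{1-y}}\le\frac y{1+V^{-1/2}} .
$$
So $a_j=b_j/(1+V^{-1/2})$ has both properties. $\square$

**Lemma B.** *Let $0\le W\le W'<1$. From $t\sim g_W$ and independent randomness, one can produce $t'\sim g_{W'}$ such that $t'\ge t$ and, for every $t$,*
$$
\Pr(t'\ne t\mid t)\le1-\sqrt{(1-W')/(1-W)} .
$$

*Proof.* The function $h(t)=\sqrt{(1-tW)/(1-tW')}$ is nondecreasing on $[0,1]$. So the ratio $g_{W'}/g_W=h/\int hg_W\,dm_i$ is nondecreasing, and it is at least $h(0)/h(1)=\sqrt{(1-W')/(1-W)}$.

Keep $t'=t$ with probability $\min\{1,g_{W'}(t)/g_W(t)\}$. Otherwise draw $t'$ from the density proportional to $(g_{W'}-g_W)_+$. Then $t'\sim g_{W'}$. In the second case the ratio is below one at $t$ and above one at $t'$, so $t'>t$. $\square$

**Proof of Theorem 3.** Let $X_0\sim\nu$, and let $X_t$ be the Gibbs sampler with update coordinates $I_1,\dots,I_n$. Start $Y_0=(1,\dots,1)\ge X_0$. At step $t$, obtain $Y_t(I_t)$ from $X_t(I_t)$ by Lemma B, using fresh randomness and the values $W=W_{I_t}(X_{t-1})$ and $W'=W_{I_t}(Y_{t-1})$. By induction $Y_t\ge X_t$, so $W\le W'$ at every step. The process $Y$ is a Gibbs sampler, also conditionally on $X_0$.

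Let $\mathcal G$ be generated by the whole trajectory $(X_0,I_1,X_1,\dots,I_n,X_n)$, and put
$$
e_t(j)=\Pr\big(X_t(j)\ne Y_t(j)\mid\mathcal G\big).
$$
Let $A_t$ be the identity matrix with row $I_t$ replaced by $(a_j(I_t,X_t))_j$, with zero in the diagonal position. The states $X_t$ and $X_{t-1}$ agree off $I_t$, and the randomness used in Lemma B is independent of $\mathcal G$. Lemmas A and B therefore give $e_t\le A_te_{t-1}$ entrywise. Consequently
$$
\Pr(X_n\ne Y_n)\le\mathbb E\big[\mathbf 1^\top A_n\cdots A_1\mathbf 1\big].
$$

We evaluate this product from the left. Put $u_n=\mathbf 1$ and $u_{t-1}^\top=u_t^\top A_t$. These vectors are nonnegative, and Lemma A gives
$$
\|u_{t-1}\|_1\le\|u_t\|_1-V^{-1/2}u_t(I_t).
$$
The vector $u_t$ is a function of $(I_{t+1},X_{t+1},\dots,I_n,X_n)$. Each coordinate update preserves $\nu$, so $X_t$ has law $\nu$ given any value of $I_t$. By the Markov property, $I_t$ is then independent of $X_t$ and everything after it, and in particular of $u_t$. Hence
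$$
\mathbb E\|u_{t-1}\|_1\le\Big(1-\frac1{d\sqrt V}\Big)\mathbb E\|u_t\|_1 .
$$
Iterating gives $\Pr(X_n\ne Y_n)\le d(1-1/(d\sqrt V))^n$, and $X_n\sim\nu$. $\square$

**Proof of Corollary 4.** The diagonal of $\Lambda$ can be absorbed into $w$. Take $m_i=\delta_0+w_i\delta_1$. Let $f$ be a nonconstant eigenfunction of the Gibbs kernel with eigenvalue $\lambda$, and choose $S$ with $f(S)\ne f([d])$. Conditioning the coupling on $X_0=S$ gives
$$
|\lambda|^n\,|f(S)-f([d])|\le\frac{2d\|f\|_\infty}{\mu_w(S)}\Big(1-\frac1{d\sqrt V}\Big)^n .
$$
Letting $n\to\infty$ shows that the spectral gap is at least $1/(d\sqrt V)$. $\square$

## Exact sparsity

Square roots are computed to polynomially many bits, which contributes negligible error below.

**Proof of Theorem 5.** All weights $w^S\det(\Lambda_S)^{-1/2}$ lie in $[e^{-B},e^B]$ for a computable $B$ polynomial in the input length. For every $z>0$, the law $\mu_{zw}$ conditioned on $|S|=k$ is $\pi_k$.

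*A good multiplier.* Put $z_0=2^{d+2}e^{2B}$. At $z=1/z_0$ the empty set has mass above $1/2$, and at $z=z_0$ so does $[d]$. By continuity, some $z_*\in[1/z_0,z_0]$ makes $|S|<k$ and $|S|>k$ equally likely.

Let $p=\mu_{z_*w}(|S|=k)$ and $f(S)=\operatorname{sign}(|S|-k)$. Then $\operatorname{Var}f=1-p$. The function $f$ changes only along edges with an endpoint of size $k$, and there it changes by one. So $\mathcal E(f)\le dp$. Thus $\gamma(1-p)\le dp$, and $p\ge\gamma/(2d)$.

*Sampling.* Multiplying $z$ by at most $1+1/d$ changes each probability by at most a factor $e$. A geometric grid of that ratio covering $[1/z_0,z_0]$ has polynomial size, and it contains a $z$ with $\mu_{zw}(|S|=k)\ge\gamma/(2ed)$.

Draw $O((d/\gamma)\log(2/\varepsilon))$ independent samples at each grid point, and return the first one of size $k$. With exact samples, such a sample exists with probability at least $1-\varepsilon/2$, and it has law $\pi_k$.

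Now replace each exact sample by a run of the Gibbs sampler. Its kernel is positive semidefinite with gap at least $\gamma/d$, and $\log(1/\min_S\mu_{zw}(S))$ is polynomially bounded on the grid. So polynomially many steps make the total error of all runs at most $\varepsilon/2$.

*Normalization.* We use self-reduction [15]. Conditioning on $i\in S$ or $i\notin S$ is the limit $w_i\to\infty$ or $w_i\to0$. The inequality defining $\gamma(\Lambda)$ passes to this limit for functions of the remaining coordinates. The sampler therefore applies to every conditional law of $\pi_k$. If the remaining coordinates must be all active or all inactive, sampling is trivial.

Fix the coordinates one at a time. At each step, estimate the conditional marginal to additive error $\varepsilon/(20d)$ with failure probability at most $1/(4d)$, and choose the more frequent value. This produces a set $S$ and an estimate of $\pi_k(S)$ within a factor $e^{\varepsilon}$. Dividing $w^S\det(\Lambda_S)^{-1/2}$ by this estimate gives the required estimate of $Z_k$. $\square$

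**Proof of Theorem 6.** Put $\delta=\varepsilon/(dK)$ and $\Lambda'=\Lambda+\delta D$. For $|S|=k$ we have $\Lambda_S\preceq\Lambda'_S\preceq(1+\varepsilon/d)\Lambda_S$. So each weight changes by a factor in $[e^{-\varepsilon/2},1]$. This changes $\log Z_k$, and $\pi_k$ in total variation, by at most $\varepsilon/2$.

Since $\rho(\Lambda')\le1/(1+\delta)$, Corollary 4 gives $\gamma(\Lambda')\ge\sqrt{\delta/2}$. Apply Theorem 5 to $\Lambda'$ with accuracy $\varepsilon/2$. $\square$

**Proof of Corollary 7.** Let $\Lambda$ be the Laplacian, and let $x$ vanish at some vertex. Cauchy–Schwarz along a path to that vertex gives $x_i^2\le d\,x^\top\Lambda x$ for every $i$. The degrees sum to at most $d^2$, so $x^\top Dx\le d^3x^\top\Lambda x$. Thus Theorem 6 applies with $K=d^3$. Passing to the normalized Laplacian only multiplies $w_i$ by $\sqrt{D_{ii}}$. $\square$

## Priors with well-conditioned bases

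We use the integrated Bochner method [16]. As in [17], the estimate is reduced to two coordinates at a time. The constant comes from the following lemma together with the choice of square-root jump rates.

Scaling $\Lambda$ only rescales $w$, so assume that its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Write $F(S)=\det\Lambda_S$ and $S^{ij}=(S^i)^j$. For an edge $e=\{S,S^i\}$ and $j\ne i$, define
$$
u(e,j)=\frac{|F(S)F(S^{ij})-F(S^i)F(S^j)|}{F(S)F(S^i)} .
$$
This is symmetric in the two endpoints of $e$.

**Lemma C.** *Every edge $e$ in direction $i$ satisfies $\sum_{j\ne i}u(e,j)\le2c-2$.*

*Proof.* The spectral bounds give $I+\Lambda^2\preceq2c\Lambda$. So $y=\Lambda x$ implies
$$
\|x\|^2+\|y\|^2\le2c\,\langle x,y\rangle .
$$
Both sides are unchanged when $x_l$ and $y_l$ are exchanged.

Let $A$ be the principal pivot transform of $\Lambda$ on $S$, the matrix that maps $(y_S,x_{S^c})$ to $(x_S,y_{S^c})$. Then $\|z\|^2+\|Az\|^2\le2c\langle z,Az\rangle$ for all $z$. Taking $z$ to be the $i$th basis vector gives
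$$
\sum_{j\ne i}\frac{A_{ji}^2}{A_{ii}}\le2c-A_{ii}-\frac1{A_{ii}}\le2c-2 .
$$
Symmetry of $\Lambda$ gives $A_{ij}=\pm A_{ji}$. Tucker's formula (see [18]) states that $\det A_T=F(S\triangle T)/F(S)$ for all $T$. Applied to $T=\{i\}$, $\{j\}$ and $\{i,j\}$, it shows that $A_{ii}>0$ and $A_{ji}^2/A_{ii}=u(e,j)$. $\square$

**Proof of Theorem 8.** Assume $c<5$, and fix $\mu=\mu_w$. Define the reversible, irreducible generator $L=\sum_iL_i$ by
$$
L_if(S)=\sqrt{\mu(S^i)/\mu(S)}\,\big(f(S^i)-f(S)\big).
$$
For $e=\{S,S'\}$, let $\nabla_ef$ be the difference of $f$ along $e$, and put
$$
E_e=\sqrt{\mu(S)\mu(S')}\,(\nabla_ef)^2,\qquad Q(f)=\sum_e\big(\mu(S)+\mu(S')\big)(\nabla_ef)^2 .
$$
Then $\sum_i\mathbb E_\mu(L_if)^2=Q(f)\ge2\sum_eE_e$.

*One square.* The cross term $2\,\mathbb E_\mu[L_if\,L_jf]$ is a sum over the squares of the cube in directions $i,j$. Label the corners of one square by $(x,y)\in\{\pm1\}^2$, and write
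$$
\mu(x,y)=Me^{hx+h'y+Jxy},\quad\alpha_y=f(+,y)-f(-,y),\quad\beta_x=f(x,+)-f(x,-).
$$
Then $L_if=-x\alpha_ye^{-x(h+Jy)}$ and $L_jf=-y\beta_xe^{-y(h'+Jx)}$. Hence
$$
\mu\,L_if\,L_jf=Mxy\,e^{-Jxy}\alpha_y\beta_x=M(xy\cosh J-\sinh J)\,\alpha_y\beta_x .
$$
Put $\zeta=\alpha_+-\alpha_-=\beta_+-\beta_-$. The square contributes
$$
2M\big[\zeta^2\cosh J-(\alpha_++\alpha_-)(\beta_++\beta_-)\sinh J\big].
$$
We have
$$
2|(\alpha_++\alpha_-)(\beta_++\beta_-)|\le(\alpha_++\alpha_-)^2+(\beta_++\beta_-)^2=2\zeta^2+4\alpha_+\alpha_-+4\beta_+\beta_- .
$$
Since $\cosh J\ge\sinh|J|$, the contribution is at least
$$
-4M\sinh|J|\,\big(|\alpha_+\alpha_-|+|\beta_+\beta_-|\big).
$$

Let $e_+,e_-$ be the two edges of the square in direction $i$. Then $E_{e_\pm}=Me^{\pm h'}\alpha_\pm^2$, so $M|\alpha_+\alpha_-|=\sqrt{E_{e_+}E_{e_-}}$. The cross ratio of $\mu$ on the square is $e^{4J}$, so that of $F$ is $e^{-8J}$. Therefore
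$$
\sqrt{u(e_+,j)\,u(e_-,j)}=2\sinh(4|J|)\ge8\sinh|J| .
$$
By the arithmetic–geometric mean inequality,
$$
4M\sinh|J|\,|\alpha_+\alpha_-|\le\tfrac14\big(u(e_+,j)E_{e_+}+u(e_-,j)E_{e_-}\big).
$$
The same bound holds for the two edges in direction $j$.

*Summation.* Summing over all squares and applying Lemma C,
$$
\mathbb E_\mu(Lf)^2\ge Q(f)-\frac{c-1}2\sum_eE_e\ge\frac{5-c}4\,Q(f).\tag{3}
$$
Given $g$ with mean zero, solve $-Lf=g$. Cauchy–Schwarz and (3) give
$$
\operatorname{Var}_\mu g=\sum_{e=\{S,S'\}}\sqrt{\mu(S)\mu(S')}\,\nabla_ef\,\nabla_eg\le\sqrt{Q(f)\,\mathcal E_\mu(g)}\le\sqrt{\tfrac4{5-c}\operatorname{Var}_\mu g\cdot\mathcal E_\mu(g)} .
$$
Squaring proves the theorem. $\square$

**Proof of Corollary 9.** Let $\Lambda'=\Lambda+(\lambda_{\min}(\Lambda)/d)I$. Then $\kappa(\Lambda')\le\kappa_*-(\kappa_*-1)/(d+1)$, so Theorem 8 gives $\gamma(\Lambda')=\Omega(1/d)$.

The unnormalized weights of $\Lambda$ lie between those of $\Lambda'$ and $\sqrt e$ times those of $\Lambda'$. Both $\inf_a\sum_S\mu(S)(f(S)-a)^2$ and $\mathcal E_\mu(f)$ are nondecreasing and homogeneous of degree one in the weights. Hence $\gamma(\Lambda)\ge\gamma(\Lambda')/\sqrt e$, and Theorem 5 applies. $\square$

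## Hardness

Encoding cuts by gadgets with two phases follows Sly [19], and the use of minimum bisection at fixed cardinality follows [11].

Fix a rational $a$ with $5+2\sqrt6<a<\sqrt{\kappa_0}$, and now put $c=\frac12(a+1/a)>5$. Implied constants depend only on $a$. Let $H$ be the binary entropy in nats, and define for $\theta\in[0,1]$
$$
g(\theta)=\inf_{t>0}\Big[\tfrac12\log(1+2ct+t^2)-\theta\log t\Big],\qquad\Phi(\theta)=\tfrac32H(\theta)-\tfrac12g(\theta).
$$

**Lemma D.** *The function $\Phi$ attains its maximum $\Phi_*$ at exactly two points, $\theta_+\in(\frac12,1)$ and $\theta_-=1-\theta_+$. They are algebraic. For some $c_0>0$ and all $\theta$,*
$$
\Phi(\theta)\le\Phi_*-c_0\min_\pm(\theta-\theta_\pm)^2 .
$$

*Proof.* The function $\Phi$ is continuous, and the substitution $t\mapsto1/t$ shows that it is symmetric about $1/2$. For $\theta\in(0,1)$, the minimizing $t$ satisfies $\theta=\frac12\big(\frac{at}{1+at}+\frac t{a+t}\big)$. This is an increasing diffeomorphism from $(0,\infty)$ to $(0,1)$, and it gives $\theta/(1-\theta)=t(c+t)/(1+ct)$. Since $g'(\theta)=-\log t$,
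$$
\Phi'(\theta)=\frac12\log\frac{(1+ct)^3}{t^2(c+t)^3}.
$$
Expansion gives $t^2(c+t)^3-(1+ct)^3=t^2(t-1)P(t+1/t)$, where
$$
P(y)=y^2+(1+3c)y+3c+3c^2-c^3-1,\qquad P(2)=(5-c)(1+c)^2<0 .
$$
The polynomial $P$ is increasing on $[2,\infty)$, so it has exactly one root there, and this root is simple. Thus on $(\frac12,1)$ the derivative $\Phi'$ has exactly one zero. The zero is simple, and $\Phi'$ passes there from positive to negative. Symmetry and compactness finish the proof. $\square$

For even $n$, let $U$ and $\Omega$ be independent Haar matrices in $SO(n)$. Let $B=U\Delta U^\top$, where $\Delta$ is diagonal with $n/2$ entries $a$ and $n/2$ entries $1/a$. Let $G_S$ be $B_S^{-1}$ padded with zeros to size $n\times n$. Put $\tau(r)=\mathbb E\operatorname{tr}G_S$ for $|S|=r$, which depends only on $r$ by invariance.

For $i\notin S$, block inversion gives $G_{S\cup\{i\}}-G_S=zz^\top/(z^\top Bz)$ for some $z\ne0$. Hence
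$$
1/a\le\tau(r+1)-\tau(r)\le a.\tag{4}
$$

**Lemma E.** *With probability $1-o(1)$, the following hold uniformly over $0\le r\le n$ and $S,S'\subseteq[n]$:*
$$
\log\sum_{|T|=r}\det(B_T)^{-1/2}=n\Phi(r/n)+O(\sqrt n),\tag{5}
$$
$$
\operatorname{tr}G_S=\tau(|S|)+O(\sqrt n),\qquad\operatorname{tr}(G_S\Omega G_{S'}\Omega^\top)=\frac{\tau(|S|)\tau(|S'|)}n+O(\sqrt n).\tag{6}
$$

*Proof.* We use concentration on $SO(n)$ [20, Chapter 5]. If $f$ is $L$-Lipschitz in Frobenius norm, then $\Pr(|f-\mathbb Ef|\ge t)\le2e^{-c_1nt^2/L^2}$, where $c_1>0$ is universal.

On the convex set of symmetric matrices with spectrum in $[1/a,a]$, the gradients of $\log\det B_S$ and $\operatorname{tr}B_S^{-1}$ have Frobenius norm at most $a^2\sqrt n$. The map $U\mapsto B$ is $2a$-Lipschitz. For fixed $B$, the function $\operatorname{tr}(G_S\Omega G_{S'}\Omega^\top)$ is $2a^2\sqrt n$-Lipschitz in $\Omega$, and its mean is $\operatorname{tr}G_S\operatorname{tr}G_{S'}/n$.

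All these variables are therefore subgaussian with parameter $O(1)$. A union bound over the $O(4^n)$ choices puts all of them within $O(\sqrt n)$ of their means. Since $\tau\le an$, this proves (6).

Subgaussianity also gives $\mathbb E\log\det B_S=\log\mathbb E\det B_S+O(1)$. The sum of the principal minors of order $r$ is the coefficient $e_r$ of $t^r$ in $\det(I+tB)=(1+2ct+t^2)^{n/2}$. By invariance, $\mathbb E\det B_S=e_r/\binom nr$ for $|S|=r$. So the left side of (5) equals
$$
\tfrac32\log\tbinom nr-\tfrac12\log e_r+O(\sqrt n).
$$

For $0<r<n$, let $t$ be the minimizer in the definition of $g(r/n)$. The numbers $e_jt^j/\det(I+tB)$ form the law of a sum of independent Bernoulli variables with mean $r$. An integer mean of such a sum is a mode [21], so its probability lies in $[1/(n+1),1]$. Thus $\log e_r=ng(r/n)+O(\log n)$. At $r=0$ and $r=n$, both $\log e_r$ and $g(r/n)$ vanish. Finally, $\log\binom nr=nH(r/n)+O(\log n)$. $\square$

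**Proof of Theorem 10(a).** Minimum bisection is NP-hard on 3-regular graphs [22]. Take such a graph, with edge set $E$ and a large even number $m$ of vertices. Let $\operatorname{bis}$ be its bisection width. Fix an integer $q\ge\max\{12,6/\eta\}$, and set
$$
n=m^q,\qquad d=mn,\qquad k=d/2,\qquad\delta=m^{-2},\qquad\Lambda=I_m\otimes B+\delta C .
$$
For each edge $uv$ with $u<v$, the matrix $C$ has the block $\Omega$ in position $(u,v)$ and $\Omega^\top$ in position $(v,u)$. Its other blocks are zero.

Since $\|C\|\le3$, we have $\kappa(\Lambda)=a^2+o(1)<\kappa_0$. The matrix can be generated to entrywise accuracy $d^{-3}$ in randomized polynomial time. Symmetric rounding at this accuracy preserves the bound on $\kappa$ and changes each log determinant by $O(1)$. Assume from now on that (5) and (6) hold.

*The weight of a profile.* Write a support as $S=(S_v)_v$. Put $G=\bigoplus_vG_{S_v}$ and $M=G^{1/2}CG^{1/2}$. Then
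$$
\log\det\Lambda_S=\sum_v\log\det B_{S_v}+\log\det(I+\delta M).
$$
Here $\|M\|\le3a$ and $\operatorname{tr}M=0$, while $\operatorname{tr}M^2=2\sum_{uv\in E}\operatorname{tr}(G_{S_u}\Omega G_{S_v}\Omega^\top)$, with $u<v$ in each term. Taylor expansion gives $\log\det(I+\delta M)=-\frac{\delta^2}2\operatorname{tr}M^2+O(\delta^3d)$.

For a profile $r=(r_v)$ with $\sum_vr_v=k$, let $e^{\Psi(r)}$ be the total weight of the supports with $|S_v|=r_v$ for all $v$. Both $\delta^3d$ and $m\sqrt n$ are at most $n/m^5$. So (5) and (6) give
$$
\Psi(r)=n\sum_v\Phi(r_v/n)+\frac{\delta^2}{2n}\sum_{uv\in E}\tau(r_u)\tau(r_v)+O(n/m^5).\tag{7}
$$

*Rounding to phases.* Let $r_+$ be a nearest integer to $n\theta_+$. Put $r_-=n-r_+$ and $\tau_\pm=\tau(r_\pm)$. For $\sigma\in\{\pm\}^m$, define
$$
\Psi_0(\sigma)=mn\Phi_*+\frac{\delta^2}{2n}\sum_{uv\in E}\tau_{\sigma_u}\tau_{\sigma_v}.
$$
Given $r$, set $\sigma_v=+$ if $r_v\ge n/2$ and $\sigma_v=-$ otherwise. Put $\xi_v=|r_v/n-\theta_{\sigma_v}|$.

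By (4), replacing each $\tau(r_v)$ by $\tau_{\sigma_v}$ changes (7) by $O(\delta^2\sum_v(n\xi_v+1))$. Each term $O(\delta^2\xi_v)$ is at most $\frac{c_0}2\xi_v^2+O(\delta^4)$. Lemma D therefore gives
$$
\Psi(r)\le\Psi_0(\sigma)-\frac{c_0n}2\sum_v\xi_v^2+O(n/m^5).\tag{8}
$$
Conversely, if $\sigma$ is balanced, then the profile $r_v=r_{\sigma_v}$ sums to $k$ and has $\Psi(r)=\Psi_0(\sigma)+O(n/m^5)$.

If $\sigma$ is unbalanced, the constraint $\sum_vr_v=mn/2$ forces $\sum_v\xi_v\ge\theta_+-\theta_-$. By Cauchy–Schwarz, the penalty in (8) is then at least a constant times $n/m$. This dominates the range of $\Psi_0$, which is $O(n/m^3)$.

If $\sigma$ is balanced, 3-regularity gives $\Psi_0(\sigma)=\Psi_*-\Gamma\operatorname{cut}(\sigma)$, where
$$
\Psi_*=mn\Phi_*+\frac{3m\delta^2(\tau_+^2+\tau_-^2)}{8n},\qquad\Gamma=\frac{\delta^2(\tau_+-\tau_-)^2}{4n}.
$$
By (4), $\Gamma=\Theta(n/m^4)$.

*Conclusion.* There are at most $(n+1)^m$ profiles, so
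$$
\log Z_k=\Psi_*-\Gamma\cdot\operatorname{bis}+O(n/m^5).\tag{9}
$$
The same estimates show that the sign vector of $S\sim\pi_k$ is a minimum bisection with probability $1-o(1)$. A sampler with error $1/2$ would therefore find one with probability at least $1/2-o(1)$.

For normalization, the constants $\theta_+$ and $\Phi_*$ can be computed to the required precision. By (6), one trace each estimates $\tau_\pm$ within $O(\sqrt n)$, and using these estimates changes (9) by $O(n/m^5)$. The choice of $q$ gives $d^{1-\eta}\le n/m^5=o(\Gamma)$. So an estimate of $\log Z_k$ with error $O(d^{1-\eta})$ determines the integer $\operatorname{bis}$.

Either algorithm gives NP $\subseteq$ BPP, and hence NP = RP. $\square$

**Proof of Theorem 10(b).** Take an instance $\Lambda$ constructed in part (a), and put $\lambda=\lambda_{\max}(\Lambda)=O(1)$ and $T=d^8$. Let $\Lambda'$ be the matrix of the quadratic form
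$$
x^\top\Lambda x+T\|x-x'\|^2
$$
on $\mathbb R^{2d}$, and use sparsity $2k$. The absolute partial correlations in each row sum to at most $1+d\lambda/T$. So $\rho(\Lambda')\le1+O(d^{-7})$. Also $\kappa(\Lambda')=O(d^8)$. Hence $\Lambda'$ belongs to class (b) for large $d$.

Let $S$ and $S'$ be the supports of $x$ and $x'$, with $|S|+|S'|=2k$, and write $|S\cap S'|=k-\ell$. Eliminating $x'$ gives
$$
\det\Lambda'_{(S,S')}=T^{|S'|}\det\big(\Lambda_S+T\operatorname{diag}(\mathbf 1_{S\setminus S'})\big)\ge T^{k+\ell}\det\Lambda_{S\cap S'},
$$
with equality when $\ell=0$, that is, when $S=S'$.

At most $(2d)^{2\ell}$ pairs have a given intersection of size $k-\ell$. Adding an index multiplies a principal minor of $\Lambda$ by at most $\lambda$, so $Z_{k-\ell}(\Lambda)\le(d\sqrt\lambda)^\ell Z_k(\Lambda)$. The pairs with $S\ne S'$ therefore have total weight at most
$$
T^{-k/2}Z_k(\Lambda)\sum_{\ell\ge1}\big(4d^3\sqrt{\lambda/T}\big)^\ell=O(1/d)\,T^{-k/2}Z_k(\Lambda).
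$$
Thus $Z_{2k}(\Lambda')=(1+o(1))\,T^{-k/2}Z_k(\Lambda)$, and the law of $S$ is within $o(1)$ of $\pi_k$. The reduction of part (a) now applies. $\square$

**Proof of Proposition 11.** Let $A$ be the adjacency matrix of a graph on $[d]$. Take $\Lambda=I-d^{-4}A$ and $b=d^4\mathbf 1$. A support of size $k$ has weight proportional to $\det(\Lambda_S)^{-1/2}\exp(\frac12b_S^\top\Lambda_S^{-1}b_S)$. By the Neumann series, the logarithm of this weight is
$$
\tfrac12d^8k+d^4e(S)+O(d^3),
$$
where $e(S)$ is the number of edges inside $S$. There are at most $2^d$ supports, so a sample maximizes $e(S)$ with probability $1-o(1)$. A sampler would therefore decide whether the graph has a $k$-clique. $\square$
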